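# When can model runs replace cross-partial derivatives? Tractability of randomized emulators in the uniform norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative-based ANOVA turns values of cross-partial derivatives into an emulator with the Monte Carlo rate. We determine when model runs can take their place without a curse of dimensionality. Consider a tensor product of $d$ Sobolev spaces of order at least one, with product weights of sum $\Gamma$. The least number $n(\varepsilon)$ of runs with which a randomized adaptive algorithm reaches uniform error $\varepsilon\le 1/2$ satisfies
$$C^{-1}e^{c\Gamma}\le n(\varepsilon)\le Ce^{C\Gamma}\,d\,\varepsilon^{-2}.$$
Hence the cost is polynomial exactly when $\Gamma=\mathcal O(\log d)$. The lower bound holds in exact arithmetic, even if each run returns all derivatives of order up to $c\Gamma$. It covers the unweighted Korobov spaces, where random linear functionals are known to break the curse. We also give a space in which $\mathcal O(\varepsilon^{-2}d\log d)$ values of the highest cross-partial derivative suffice, while derivatives of order up to $cd$ must be evaluated at exponentially many points. The proofs rest on an interpolation theorem obtained from matrix concentration.

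## 1. Introduction

An emulator is a cheap function that stands in for an expensive model $f$ of $d$ inputs. The derivative-based ANOVA (Db-ANOVA) of [2] gives a direct way to build one. With $X$ uniform on $[0,1]^d$ and $\mathcal D^u=\prod_{j\in u}\partial/\partial x_j$, it reads
$$
f(x)=\sum_{u\subseteq\{1,\dots,d\}}\mathbb E\Big[\mathcal D^uf(X)\prod_{j\in u}\big(X_j-\mathbf 1[X_j\ge x_j]\big)\Big]. \tag{1}
$$
Every value of $f$ is thus an expectation, and one sample of derivatives serves all points $x$.

Such derivatives are seldom available. Lamboni [1] replaces them by randomized differences, which have mean squared error $\mathcal O(d^{|u|}/N)$ for $(|u|+1)N$ runs, and inserts these surrogates in (1); see also [3]. The conclusion of [1] asks for parametric rates free of the curse of dimensionality, and suggests complex arguments as a possible route. We study this question for the end product, the emulator, and we allow all algorithms.

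For deterministic algorithms, uniform approximation in reproducing kernel Hilbert spaces is well understood [5], and the usual unweighted periodic spaces suffer from the curse. Building on Mathé [7], Kunsch [6] showed that randomization removes it: on unweighted Korobov spaces, $\mathcal O(\varepsilon^{-2}d\log d)$ random linear functionals suffice. These functionals mix all Fourier coefficients and are not model runs. Heinrich and Milla [9] proved polynomial tractability of indefinite integration, where the data can be read as derivative values. Rates for fixed $d$ are studied in [8], noisy derivative data in [4], and a recent survey is [10]. To our knowledge, it was not known whether function values can break the curse in the spaces of [6], or which weights make them sufficient.

There are two obstacles to a lower bound. Methods that apply to all linear functionals, as in [11], are ruled out by Kunsch's theorem. Also, the natural hard functions are kernel sections, whose tails are small but do not vanish. Exact evaluations see these tails, and high-order differences can separate them from a smooth perturbation. Related lower bounds for product queries [12] avoid this difficulty by assuming well-conditioned queries. The difficulty is real: Section 5.4 gives a space in which differences along random lines do break the curse.

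This paper provides:

- a derivative-free emulator with the parametric rate in the uniform norm, whose cost is exponential only in the sum $\Gamma$ of the weights;
- a lower bound, also exponential in $\Gamma$, for all randomized adaptive algorithms and every Hilbert norm on the univariate Sobolev space;
- necessary and sufficient conditions for polynomial and weak tractability;
- an exponential gap between true cross-partial derivatives and all their surrogates.

Section 2 fixes the setting and Section 3 contains the two bounds. Section 4 applies them to surrogates of derivatives. Section 5 treats standard kernels and complex arguments, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Preliminary

Let $k$ be a positive semidefinite kernel on $[0,1]$, with reproducing kernel Hilbert space (RKHS) $H(k)$ and norm $\|\cdot\|_k$.

**Assumption (A1).** $H(k)$ contains no nonzero constant. For some $r>1/2$, the space $\mathbb R\oplus H(k)$ is the Sobolev space $H^r$ of the interval or of the circle, with an equivalent norm.

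For $\gamma\in(0,1]$, the kernel $1+\gamma k$ defines the norm
$$\|a+g\|_\gamma^2=a^2+\gamma^{-1}\|g\|_k^2,\qquad a\in\mathbb R,\ g\in H(k).$$
Given weights $\gamma_1,\dots,\gamma_d\in(0,1]$, put
$$
K(x,x')=\prod_{j=1}^d\big(1+\gamma_jk(x_j,x'_j)\big),\qquad \Gamma=\sum_{j=1}^d\gamma_j,\qquad \Lambda=\max_x\sqrt{K(x,x)}.
$$
We write $\mathcal H$ for the RKHS of $K$ and $\|\cdot\|$ for its norm. The number $\Lambda\ge1$ is the *initial error*, that is, the worst uniform error of the zero emulator on the unit ball. For errors relative to $\Lambda$ we use a second assumption.

**Assumption (A2).** The function $x\mapsto k(x,x)$ attains its maximum at two distinct points of the interval or circle.

A *run of order $s$* at $x$ returns all partial derivatives of $f$ at $x$ of total order at most $s$. An algorithm chooses $N$ points one after another, each as a measurable function of a random seed and of the earlier answers. It then outputs a function $\widehat f$. For any RKHS on $[0,1]^d$, define
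$$
\operatorname{err}_s(N)=\inf_{\text{algorithms}}\ \sup_{f\in C^\infty,\ \|f\|\le1}\mathbb E\|f-\widehat f\|_\infty .
$$
The restriction to smooth $f$ makes the runs well defined and only strengthens lower bounds. Our upper bounds hold on the whole ball. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $d$, $N$ or the weights.

We use two published inequalities.

**(T)** [13, Theorem 4.1.1]. Let $B_j$ be complex $n\times n$ matrices and $y_j$ independent uniform signs. If $\|\sum_jB_jB_j^*\|\le v$ and $\|\sum_jB_j^*B_j\|\le v$, then
$$
\mathbb P\Big(\Big\|\sum_jy_jB_j\Big\|\ge t\Big)\le2n\,e^{-t^2/(2v)},\qquad \mathbb E\Big\|\sum_jy_jB_j\Big\|\le\sqrt{2v\log(2n)} .
$$

**(M)** [14, Theorems 2.14.1 and 2.6.4]. Let $\mathcal C$ be a pointwise measurable class of functions bounded by one. Suppose that, for some $V\ge1$, its $L_2(Q)$ covering numbers at radius $\eta\le1$ are at most $(e/\eta)^V$ for every probability measure $Q$. For independent copies $(W_i,T_i)$ of a pair $(W,T)$,
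$$
\mathbb E\sup_{\chi\in\mathcal C}\Big|\frac1n\sum_{i=1}^nW_i\chi(T_i)-\mathbb E[W\chi(T)]\Big|\le C\sqrt{V\,\mathbb E|W|^2/n}.
$$
A two-valued class of VC dimension $V_0\ge1$ qualifies with $V=CV_0$.

## 3. Emulators based on model runs

### 3.1. An emulator with the parametric rate

Let $r\ge1$, and choose $B$ with $\|g'\|_{L_2}^2\le B\|g\|_k^2$ on $H(k)$. Put $\lambda_j=2B\gamma_j$. Draw a set $U$ by including each $j$ independently with probability $\lambda_j/(1+\lambda_j)$, and write $\pi_u=\mathbb P(U=u)$. Draw $T_j$ independently and uniformly in $[0,1]$ for $j\in U$, and set $T_j=0$ otherwise.

Fix a grid of mesh $h$, with $1/h$ an integer. Let $\Delta_h^Uf(T)$ be the mixed difference quotient of $f$ in the variables of $U$ over the grid cell containing $T_U$, the other variables being zero. It costs $2^{|U|}$ runs. From $n$ independent draws, form
$$
\widehat f(x)=\frac1n\sum_{i=1}^n\frac{\Delta_h^{U_i}f(T_i)}{\pi_{U_i}}\ \mathbf 1[T_i\le x], \tag{2}
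$$
where the inequality is coordinatewise. This follows the plug-in idea of [1], with the anchored decomposition of [15] in place of (1). The uniform error is controlled as in indefinite integration [9].

**Theorem 1.** *Assume (A1) with $r\ge1$. For every $N\ge1$ there is a linear, non-adaptive emulator that uses at most $N$ function values and satisfies*
$$
\mathbb E\|f-\widehat f\|_\infty\le Ce^{C\Gamma}\sqrt{d/N}\,\|f\|\qquad\text{for all }f\in\mathcal H .
$$

*Proof.* See Appendix A, where (2) is used with suitable $n$ and $h$. ∎

### 3.2. Lower bounds

Our main result shows that the exponential factor cannot be avoided.

**Theorem 2.** *Assume (A1). There are $c,C>0$, depending only on $k$, such that for all $d$, all weights, all $N\le e^{c\Gamma}$ and all $s\le c\Gamma$,*
$$\operatorname{err}_s(N)\ge1-Ce^{-c\Gamma}.$$
*If (A2) also holds, then*
$$\operatorname{err}_s(N)\ge\big(1-Ce^{-c\Gamma}\big)\Lambda .$$

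*Proof.* See Appendix D, which relies on Propositions 1 and 2 below. ∎

Under (A2), no algorithm with this budget does appreciably better than the zero emulator, even with gradients and Hessians at every point.

The proof hides a random product function behind a smooth Gaussian function of exponentially small norm. To do so, we must show that the product can be interpolated cheaply on any set of points, however they cluster.

Let $\mathbb D$ be the open unit disc and $\Omega=(\mathbb C\times\mathbb D^4)^m$, with coordinates $w_j,z_{j,1},\dots,z_{j,4}$. For $\sigma>0$ and $\delta\in(0,1]$, let $\mathcal G_{\sigma,\delta}$ be the $m$-th tensor power of the complex Hilbert space with orthonormal basis
$$
b_{p,\alpha}(w,z)=\frac{\sigma^{p/2}w^p}{\sqrt{p!}}\ \delta_\alpha z^\alpha,\qquad p\in\mathbb N_0,\ \alpha\in\mathbb N_0^4,
$$
where $\delta_0=1$ and $\delta_\alpha=\delta$ for $\alpha\ne0$. Its elements are holomorphic on $\Omega$, and evaluations of derivatives are continuous on it. For $y\in\{\pm1\}^m$ and $\ell\in\{1,2,3,4\}^m$, put
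$$F_{y,\ell}=\exp\Big(\sum_jy_jw_j\Big)\prod_jz_{j,\ell_j}.$$

**Proposition 1.** *For $\kappa,\delta\in(0,1]$ there are $c>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $s\le cm$, and let $S\subset\Omega$ have at most $e^{cm}$ points. For all but a fraction $e^{-cm}$ of the vectors $y$, and for every $\ell$, some function of norm at most $e^{\kappa m}$ in $\mathcal G_{\delta^2,\delta}$ has the same derivatives of order at most $s$ as $F_{y,\ell}$ on $S$.*

*Proof.* See Appendix B. ∎

The norm of $F_{y,\ell}$ itself is $(e^{1/(2\delta^2)}/\delta)^m$, so the saving is exponential. It comes from a property that general linear functionals lack: the functions vanishing on $S$ form an ideal.

The next definition transfers this result to a given space. Real Hilbert spaces are complexified by $\|f+\mathrm ig\|^2=\|f\|^2+\|g\|^2$.

**Definition 1.** Two real unit vectors $\phi^+,\phi^-$ of an RKHS on a cube are *$(\kappa,M)$-factorable* if there are complex $C^\infty$ functions $\psi,q_1,q_2$ and $\omega=(\omega_1^+,\omega_2^+,\omega_1^-,\omega_2^-)$ such that:

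- (F1) $\phi^\pm=e^{\pm\psi}(q_1\omega_1^\pm+q_2\omega_2^\pm)$, with $|\omega_i^\pm|\le1$;
- (F2) $\|q_1\|+\|q_2\|\le e^{-8\kappa}$;
- (F3) $\|q_i\psi^p\omega^\alpha\|\le M^{p+1}\sqrt{p!}\,e^{\kappa|\alpha|}\|q_i\|$ for all $i$, $p\in\mathbb N_0$ and $\alpha\in\mathbb N_0^4$.

Thus the geometric mean of $|\phi^+|$ and $|\phi^-|$ lies below $|q_1|+|q_2|$, and this envelope costs less than either function.

**Proposition 2.** *Let $\kappa\in(0,1]$ and $M\ge1$. Let $\mathcal H=H_0\otimes H_1\otimes\dots\otimes H_m$ be any tensor product of RKHSs on cubes, with kernel $K$; the case $H_0=\mathbb R$ is allowed. Let $\phi_0\in H_0$ be a smooth unit vector, let $\phi_j^\pm\in H_j$ be $(\kappa,M)$-factorable, and put*
$$\Phi_y=\phi_0\otimes\phi_1^{y_1}\otimes\dots\otimes\phi_m^{y_m}.$$
*Suppose that every $y\in\{\pm1\}^m$ has a point $x_y$ with*
$$\sqrt{K(x_y,x_y)}\ge\Lambda_0>0,\qquad \Phi_y(x_y)\ge(1-e^{-m})\sqrt{K(x_y,x_y)}.$$
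*Then $\operatorname{err}_s(N)\ge(1-Ce^{-cm})\Lambda_0$ for $N\le e^{cm}$ and $s\le cm$, where $c,C$ depend only on $\kappa$ and $M$.*

*Proof.* See Appendix C. ∎

### 3.3. Tractability

Let $n(\varepsilon,d)$ be the least $N$ with $\operatorname{err}_0(N)\le\varepsilon$. The weights may depend on $d$, and $\Gamma_d$ denotes their sum. As in [17], the problem is *polynomially tractable* if $n(\varepsilon,d)$ is bounded by a polynomial in $d$ and $1/\varepsilon$. It is *weakly tractable* if $\log n(\varepsilon,d)=o(d+1/\varepsilon)$.

**Corollary 1.** *Assume (A1) with $r\ge1$. For $0<\varepsilon\le1/2$,*
$$C^{-1}e^{c\Gamma_d}\le n(\varepsilon,d)\le Ce^{C\Gamma_d}\,d\,\varepsilon^{-2}.$$
*The problem is polynomially tractable if and only if $\Gamma_d=\mathcal O(\log d)$. It is weakly tractable if and only if $\Gamma_d=o(d)$. Under (A2), the same statements hold for the relative criterion $\operatorname{err}_0(N)\le\varepsilon\Lambda$.*

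*Proof.* The upper bound follows from Theorem 1 and $\Lambda\ge1$. The lower bound follows from Theorem 2 when $\Gamma_d$ is large, and from $n(\varepsilon,d)\ge1$ otherwise. The equivalences follow from the two bounds. ∎

## 4. Application: surrogates of cross-partial derivatives

Consider the functions $g\in H^1[0,1]$ with $g(0)=-g(1)$, normed by $\frac12\|g'\|_{L_2}$. Their kernel is $1-2|x-x'|$. Let $\mathcal H^{\rm ap}$ be the $d$-th tensor power of this space, and write $\mathcal D=\mathcal D^{\{1,\dots,d\}}$. Then $\|f\|=2^{-d}\|\mathcal Df\|_{L_2}$, and the initial error is one. The derivative-based expansion has a single term:
$$
f(x)=\mathbb E\big[2^{-d}\mathcal Df(X)\,\chi_x(X)\big],\qquad \chi_x(t)=\prod_{j=1}^d\big(2\cdot\mathbf 1[t_j\le x_j]-1\big). \tag{3}
$$

**Theorem 3.** *On the unit ball of $\mathcal H^{\rm ap}$, the following hold with absolute constants.*

1. *The sample mean in (3), based on $N$ values of $\mathcal Df$, has expected uniform error at most $C\sqrt{d\log(2d)/N}$.*
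2. *If $N\le e^{cd}$ and $s\le cd$, then $\operatorname{err}_s(N)\ge1-Ce^{-cd}$.*

*Proof.* See Appendix E. ∎

The order of the derivatives needed to break the curse in this space is therefore proportional to $d$. This limits every surrogate of $\mathcal Df$, including those that are accurate only after insertion in (3).

**Corollary 2.** *Suppose that a randomized procedure uses $L$ function values and returns a point $T$ and a number $\widehat D$. Suppose that, for some $v\ge1$ and every smooth $f$ in the unit ball of $\mathcal H^{\rm ap}$,*
$$
\mathbb E(2^{-d}\widehat D)^2\le v,\qquad \sup_x\big|\mathbb E[2^{-d}\widehat D\,\chi_x(T)]-f(x)\big|\le\tfrac12 .
$$
*Then $Lv\ge e^{cd}$ for all large $d$.*

*Proof.* Average $n=\lceil Cvd\log(2d)\rceil$ independent copies. By (M) and the VC bound in Appendix E, the expected uniform error is at most $3/4$. Theorem 3 gives $nL>e^{cd}$ for large $d$. It remains to decrease $c$. ∎

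Mixed difference quotients on a fine grid achieve $L=2^d$ and $v=1$. Randomization and extrapolation can at best lower the base of this exponential.

## 5. Illustrations: standard kernels

### 5.1. The Db-ANOVA space

Let $H(k)$ consist of the functions in $H^1[0,1]$ with mean zero, normed by $\|g'\|_{L_2}$. Then
$$
\|f\|^2=\sum_u\Big(\prod_{j\in u}\gamma_j\Big)^{-1}\mathbb E\Big[\big(\mathbb E[\mathcal D^uf(X)\mid X_u]\big)^2\Big],
$$
which is the Hilbert norm attached to (1). Here $k(x,x)=\frac13-x(1-x)$ is largest at both endpoints. So (A1) and (A2) hold, and Corollary 1 applies.

**Remark 1.** Randomization does help in this space. The squared error of a deterministic method with $N$ linear functionals is at least the sum of all but the $N$ largest eigenvalues of $K$ in $L_2$ [6, Proposition 2.7]. Take $\gamma_j=1/d$. The products of $p$ distinct factors $\cos\pi x_j$ are eigenfunctions with eigenvalue $(\pi^2d)^{-p}$. For $N\le\frac12\binom dp$, the squared error is therefore at least $\frac12(\pi^2p)^{-p}$. Since $p$ is arbitrary, deterministic methods are not polynomially tractable. Theorem 1 needs only $\mathcal O(d/\varepsilon^2)$ runs.

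### 5.2. Korobov and Matérn kernels

Every kernel whose RKHS is $H^r$ is a multiple of some $1+k$ satisfying (A1): take for $H(k)$ the orthogonal complement of the constants. If the kernel is stationary, (A2) holds too.

Theorem 2 with $\gamma_j=1$ thus gives the curse for all product Matérn kernels with a common fixed length scale. It also gives the curse for all unweighted Korobov spaces with $r>1/2$. In particular, the theorem of [6] for these spaces has no counterpart for function values.

### 5.3. The Gaussian kernel and complex arguments

Take the tensor power of $\exp(-2a^2(x-x')^2)$, with $a>0$, and write $t=a(2x-1)$. The functions $t^pe^{-t^2/2}/\sqrt{p!}$ form an orthonormal basis of the univariate space [19]. The kernel sections at the endpoints are $e^{\pm\psi}q_1$, where
$$\psi=at,\qquad q_1=e^{-a^2/2}e^{-t^2/2},\qquad \|q_1\psi^p\|=e^{-a^2/2}a^p\sqrt{p!}.$$
They are factorable with $q_2=0$ and $\omega_i^\pm=1$. Proposition 2 gives $\operatorname{err}_s(N)\ge1-Ce^{-cd}$ for $N\le e^{cd}$ and $s\le cd$.

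The functions in this space are entire, and the bound remains true for runs at arbitrary points of $\mathbb C^d$; see the end of Appendix C. Complex arguments do not remove the curse here.

### 5.4. A space in which model runs break the curse

Take $K(x,x')=\prod_j\cos\pi(x_j-x'_j)$. Its space consists of the real functions
$$f=\sum_{y\in\{\pm1\}^d}c_ye^{\mathrm i\pi y\cdot x},\qquad \|f\|^2=2^d\sum_y|c_y|^2.$$
The eigenvalue bound of Remark 1 gives a deterministic squared error of at least $1-N2^{-d}$.

On the line through the centre of the cube with direction $y$, the function $f$ has $d+1$ frequencies, and only $c_y$ contributes to the highest one. A Vandermonde system, as in [1], recovers $c_y$ from $d+1$ runs. Now average the real part of $2^dc_ye^{\mathrm i\pi y\cdot x}$ over $n$ uniform directions. The class $\{y\mapsto e^{\mathrm i\pi y\cdot x}\}$ has covering numbers at most $(Cd/\eta)^d$, so (M) bounds the error by $C\sqrt{d\log(2d)/n}$.

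Hence $\mathcal O(\varepsilon^{-2}d^2\log d)$ function values suffice. Theorem 2 therefore cannot follow from the product structure and the near orthogonality of kernel sections alone.

## 6. Conclusion

On weighted Sobolev spaces of mixed smoothness, the sum of the weights governs the cost of derivative-free emulation in the uniform norm. When this sum is $\mathcal O(\log d)$, a sampled derivative-based expansion reaches the parametric rate at polynomial cost. Otherwise no algorithm based on function values has polynomial cost. True cross-partial derivatives of high order can be exponentially more useful than model runs.

We have not determined the best constant in the exponent. The upper bound is proved only for $r\ge1$, and its sensitivity to rounding errors is not studied. The relative error for kernels that fail (A2) is also left open.

## Appendix A. Proof of Theorem 1

For a univariate $f=a+g$ with $g\in H(k)$, the Cauchy–Schwarz inequality and the choice of $\lambda_j$ give
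$$
f(0)^2\le\big(1+2\gamma_jk(0,0)\big)\Big(a^2+\frac{\|g\|_k^2}{2\gamma_j}\Big),\qquad \frac{\|f'\|_{L_2}^2}{\lambda_j}\le\frac{\|g\|_k^2}{2\gamma_j}.
$$
Hence $f(0)^2+\lambda_j^{-1}\|f'\|_{L_2}^2\le e^{C\gamma_j}\|f\|_{\gamma_j}^2$. Operator norms multiply under Hilbert tensor products. With $\lambda_u=\prod_{j\in u}\lambda_j$, every $f$ in the unit ball of $\mathcal H$ therefore satisfies
$$
\sum_u\lambda_u^{-1}\big\|\mathcal D^uf(\cdot_u,0)\big\|_{L_2}^2\le e^{C\Gamma}.
$$

Put $W=\Delta_h^Uf(T)/\pi_U$. We have $\pi_u=\lambda_u/\prod_j(1+\lambda_j)$, and $\Delta_h^uf$ is a cell average of $\mathcal D^uf(\cdot_u,0)$. Jensen's inequality gives $\mathbb EW^2\le e^{C\Gamma}$.

In one variable, $f(0)+\int_0^x\Delta_hf$ is the piecewise linear interpolant of $f$. Taking tensor products shows that the mean of (2) is the piecewise multilinear interpolant $I_hf$. The unit ball is equicontinuous, so we can fix $h$ such that $\|f-I_hf\|_\infty\le N^{-1/2}$ on it. The orthants have VC dimension $d$, so (M) gives
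$$\mathbb E\|\widehat f-I_hf\|_\infty\le Ce^{C\Gamma}\sqrt{d/n}.$$

It remains to control the number of runs. Let $\mu=\mathbb E2^{|U|}$. Then
$$1\le\mu\le\mathbb E4^{|U|}\le\prod_j(1+3\lambda_j)\le e^{C\Gamma}.$$
If $N<2\mu$, the zero emulator satisfies the claim, because $\Lambda\le e^{C\Gamma}$. Otherwise take $n=\lfloor N/(2\mu)\rfloor\ge N/(4\mu)$, and output zero whenever $\sum_i2^{|U_i|}>N$. By Chebyshev's inequality this has probability at most $e^{C\Gamma}/n$, so it adds at most $\Lambda e^{C\Gamma}/n$ to the error. Summing the three contributions proves the theorem. ∎

## Appendix B. Proof of Proposition 1

We first bound a product of commuting matrices.

**Lemma B.1.** *Let $A_1,\dots,A_m$ be commuting complex $n\times n$ matrices with $\|A_j^p\|\le B$ for all $j$ and all $p\ge1$. For every $\rho\in(0,1)$,*
$$\|A_1\cdots A_m\|\le\rho^{-m}(1-\rho)^{-B\sqrt{2m\log(2n)}}.$$

*Proof.* Let $\zeta_j$ be independent and uniform on the unit circle. Put $P_p=\sum_j\zeta_j^pA_j^p$ and $R=B\sqrt{2m\log(2n)}$. The summands are symmetric, so (T) gives $\mathbb E\|P_p\|\le R$. Hence some choice of the $\zeta_j$ satisfies
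$$\sum_{p\ge1}\frac{\rho^p}{p}\|P_p\|\le R\log\frac1{1-\rho}.$$
For $|t|=\rho$, commutativity gives
$$\prod_j(I-t\zeta_jA_j)=\exp\Big(-\sum_{p\ge1}\frac{t^p}{p}P_p\Big),$$
and this has norm at most $(1-\rho)^{-R}$. The coefficient of $t^m$ on the left is $A_1\cdots A_m$ times a number of modulus one. Cauchy's estimate finishes the proof. ∎

**The quotient.** We may assume that $S$ is nonempty. Let $\mathcal I$ be the ideal of holomorphic functions on $\Omega$ whose derivatives of order at most $s$ vanish on $S$. The quotient $\mathcal Q$ by this ideal is a commutative algebra of dimension
$$n\le|S|\binom{5m+s}{s}.$$
By choosing $c$ small, we can make $(\log n)/m$ as small as we wish.

Every class in $\mathcal Q$ contains a polynomial, and $\mathcal I\cap\mathcal G_{\sigma,\delta}$ is closed. Hence
$$|F|_\sigma=\min\{\|G\|_{\mathcal G_{\sigma,\delta}}:G-F\in\mathcal I\}$$
is a Hilbert norm on $\mathcal Q$. We must show that $|F_{y,\ell}|_{\delta^2}\le e^{\kappa m}$.

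As in Sarason's approach to interpolation [16], identify $(\mathcal Q,|\cdot|_\sigma)$ with the orthogonal complement of $\mathcal I\cap\mathcal G_{\sigma,\delta}$. A multiplication on $\mathcal Q$ is then the compression of the same multiplication on the full spaces.

**The exponential factor.** Multiplication by $w_j$ is unbounded, so we pass through a scale of norms, as in the abstract Cauchy–Kovalevskaya theorem. Fix $p\ge1$ and put $\sigma_i=\delta^2e^{i/p-1}$ for $0\le i\le p$.

For $1\le i\le p$, let $W_j:\mathcal G_{\sigma_{i-1},\delta}\to\mathcal G_{\sigma_i,\delta}$ be multiplication by $w_j$. Consider a basis vector of degree $a_j$ in $w_j$ and total degree $a$ in $w$. Then $W_j$ maps it to a basis vector times
$$\big((a_j+1)e^{-a/p}/\sigma_i\big)^{1/2}.$$
Thus $\sum_jW_j^*W_j$ and $\sum_jW_jW_j^*$ are diagonal. Their entries at total degree $a$ are, respectively,
$$(a+m)e^{-a/p}/\sigma_i\qquad\text{and}\qquad a\,e^{-(a-1)/p}/\sigma_i.$$
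Both are at most $3(m+p)/\delta^2$. These bounds pass to the compressions $\overline W_j$.

Put $\eta=\kappa/8$. By (T),
$$
\mathbb P_y\Big(\Big\|\sum_jy_j\overline W_j\Big\|\ge\eta(m+p)\Big)\le2n\exp\big(-\eta^2\delta^2(m+p)/6\big).
$$
The sum over all $p\ge1$ and $1\le i\le p$ is at most $Cn\,e^{-\eta^2\delta^2m/6}$. This is at most $e^{-cm}$ for small $c$ and large $m$.

Fix $y$ outside all these events. Start from $|1|_{\sigma_0}\le1$ and multiply $p$ times by $y\cdot w$. This gives $|(y\cdot w)^p|_{\delta^2}\le(\eta(m+p))^p$. Since $t^p/p!\le2^{-p}e^{2t}$ for $t\ge0$,
$$
|e^{y\cdot w}|_{\delta^2}\le\sum_{p\ge0}2^{-p}e^{2\eta(m+p)}\le3e^{\kappa m/4}.
$$

**The monomial factor.** Let $A_j$ be multiplication by $z_{j,\ell_j}$ on $(\mathcal Q,|\cdot|_{\delta^2})$. These operators commute. On the full space, multiplication by any power of $z_{j,\ell_j}$ has norm at most $1/\delta$, so $\|A_j^p\|\le1/\delta$. Lemma B.1 with $\rho=e^{-\kappa/4}$ now gives, for every $\ell$,
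$$
|F_{y,\ell}|_{\delta^2}\le3e^{\kappa m/2}\exp\big(C\sqrt{m\log(2n)}\big),
$$
where $C$ depends only on $\kappa$ and $\delta$. For small $c$ and large $m$, this is at most $e^{\kappa m}$. ∎

## Appendix C. Proof of Proposition 2

We follow Bakhvalov's method of averaging over inputs; see [17]. Adaptivity is handled by a standard change of measure.

**Lemma C.1.** *Let $\mathsf G$ be an isonormal Gaussian process on an infinite-dimensional real Hilbert space $\mathcal X$, and let $g\in\mathcal X$. A deterministic procedure chooses a fixed number of vectors $v_i$ adaptively and observes $\mathsf G(v_i)+\langle g,v_i\rangle$. Let $P_g$ be the law of the observations and $\Pi$ the projection onto the span of the $v_i$. For every $\tau>0$,*
$$d_{\rm TV}(P_g,P_0)\le P_0(\|\Pi g\|>\tau)+\tau .$$

*Proof.* Apply Gram–Schmidt to the $v_i$ as they are chosen. If a vector lies in the span of the earlier ones, replace it by zero and its observation by an independent standard normal variable. Given the past, observation $i$ then has law $\mathcal N(\mu_i,1)$ under $P_g$. Here $\mu_i=\langle g,v_i\rangle$ is determined by the past, and $\sum_i\mu_i^2=\|\Pi g\|^2$.

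Define $P'$ by replacing $\mu_i$ with $\mu_i\mathbf 1[\sum_{l\le i}\mu_l^2\le\tau^2]$. The chain rule bounds the relative entropy between $P_0$ and $P'$ by $\tau^2/2$. Pinsker's inequality gives $d_{\rm TV}(P',P_0)\le\tau/2$. The laws $P'$ and $P_g$ agree on $\{\|\Pi g\|\le\tau\}$, so
$$d_{\rm TV}(P',P_g)\le P'(\|\Pi g\|>\tau)\le P_0(\|\Pi g\|>\tau)+\tau/2.\qquad∎$$

By enlarging $C$, we may assume that $m$ is large. Put $\tau=e^{-\kappa m}$.

**Step 1: the perturbation.** In block $j$, define the smooth map
$$Z_j=(\psi_j,\,e^{-2\kappa}\omega_j)$$
with values in $\mathbb C\times\mathbb D^4$. Put $Z=(Z_1,\dots,Z_m)$. Take $\sigma=\delta^2$ in the basis $b_{p,\alpha}$. By (F3),
$$
\sum_{p,\alpha}\big\|q_{j,i}\,(b_{p,\alpha}\circ Z_j)\big\|^2\le\|q_{j,i}\|^2\Big(1+M^2\sum_{(p,\alpha)\ne0}(\delta M)^{2p}\delta_\alpha^2e^{-2\kappa|\alpha|}\Big).
$$
The bracket tends to one as $\delta\to0$. Fix $\delta=\delta(\kappa,M)$ such that it is at most $e^{2\kappa}$.

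For $I\in\{1,2\}^m$, put $Q_I=\phi_0\otimes q_{1,I_1}\otimes\dots\otimes q_{m,I_m}$ and $a_I=\|Q_I\|$. Omit the indices with $a_I=0$. By (F2),
$$\sum_Ia_I\le e^{-8\kappa m}.$$
Regard $\mathcal X=\bigoplus_I\mathcal G_{\delta^2,\delta}$ as a real Hilbert space, and define
$$
Jg=\operatorname{Re}\sum_Ia_I^{-1/2}\,Q_I\cdot(g_I\circ Z).
$$
A real orthonormal basis of $\mathcal X$ consists of the complex basis vectors and their multiples by $\mathrm i$. Summing over it shows that $J:\mathcal X\to\mathcal H$ is Hilbert–Schmidt, with
$$\|J\|_{\rm HS}^2\le e^{2\kappa m}\sum_Ia_I\le\tau^6.$$

Let $\xi=\sum_b\mathsf G(b)Jb$, the sum being over this real basis. The series converges almost surely in $\mathcal H$, and $\mathbb E\|\xi\|^2\le\tau^6$. The suprema of the basis functions on any compact subset of $\Omega$ are summable. Hence $\sum_b\mathsf G(b)b$ also converges locally uniformly, almost surely. So $\xi$ is $C^\infty$ and can be differentiated term by term.

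**Step 2: the hidden product.** By (F1), $\Phi_y=Jg^y$, where
$$g_I^y=a_I^{1/2}e^{2\kappa m}F_{y,\ell}$$
and $\ell_j$ is the position of $\omega^{y_j}_{I_j}$ in the list $\omega_j$.

For a point $x$ and a multi-index $\beta$ with $|\beta|\le s$, let $v\in\mathcal X$ represent the continuous functional $g\mapsto\partial^\beta(Jg)(x)$. Then
$$\partial^\beta(\pm\Phi_y+\xi)(x)=\mathsf G(v)\pm\langle g^y,v\rangle .$$
Once its seed is fixed, an algorithm is therefore a procedure of the kind in Lemma C.1. By the chain rule, $v$ is orthogonal to every $g$ whose components vanish to order $s$ at $Z(x)$.

Run the algorithm on $\xi$ alone. Its points do not depend on $y$, and we apply Proposition 1 to their image $S$ under $Z$. For all but a fraction $e^{-cm}$ of the $y$, replace each $F_{y,\ell}$ in $g^y$ by its interpolant. This does not change $\Pi g^y$, so
$$\|\Pi g^y\|^2\le\sum_Ia_I\,e^{4\kappa m}e^{2\kappa m}\le\tau^2 .$$
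By Fubini's theorem and Lemma C.1,
$$
\mathbb E_y\,d_{\rm TV}(P_{\pm g^y},P_0)\le e^{-cm}+\tau. \tag{4}
$$
The same bound holds if all inputs are divided by $1+\tau$.

**Step 3: the error.** Draw $y$ and a sign $\theta$ uniformly, independently of each other and of $\xi$. Put
$$f=\frac{\theta\Phi_y+\xi}{1+\tau}.$$
Let $R$ be $\widehat f(x_y)/\sqrt{K(x_y,x_y)}$, truncated to $[-1,1]$. On the input $\xi/(1+\tau)$, the variable $R$ would be independent of $\theta$. Hence (4), averaged over the seed, gives
$$|\mathbb E[\theta R]|\le2(e^{-cm}+\tau).$$

The event $\mathcal E=\{\|\xi\|\le\tau\}$ has probability at least $1-\tau$. On $\mathcal E$, the function $f$ is smooth, lies in the unit ball, and satisfies
$$1\ge\frac{\theta f(x_y)}{\sqrt{K(x_y,x_y)}}\ge\frac{1-2\tau}{1+\tau}\ge1-3\tau.$$
Thus $\|f-\widehat f\|_\infty\ge\Lambda_0(1-3\tau-\theta R)$ on $\mathcal E$. The last bracket never exceeds two. The worst-case expected error is therefore at least
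$$
\mathbb E\big[\mathbf 1_{\mathcal E}\|f-\widehat f\|_\infty\big]\ge\Lambda_0\big(1-7\tau-2e^{-cm}\big).\qquad∎
$$

**Complex runs.** In Section 5.3, the maps $Z$ and $Q_I$ are entire. If $G$ denotes the sum inside the real part in the definition of $J$, the entire extension of $Jg$ is $\frac12\big(G(x)+\overline{G(\bar x)}\big)$. A run at $x\in\mathbb C^d$ consists of finitely many real linear measurements. They vanish when $g$ vanishes to order $s$ at both $Z(x)$ and $Z(\bar x)$. The proof therefore applies with $|S|\le2N$.

## Appendix D. Proof of Theorem 2

Let $\mathcal A$ be the complex space $H^r$. Since $r>1/2$, it is a unital Banach algebra under an equivalent norm. It is closed under conjugation and contains the inverse of each nonvanishing element [18]. The spectrum of an element is thus its range, and the holomorphic functional calculus is available.

Fix distinct points $a,b$ of the interval or circle. Under (A2), take two maximizers of $k(x,x)$. Choose smooth real functions $g_\nu^\pm\in H(k)$ that converge, as $\nu\to\infty$, to $g_\infty^+=k(\cdot,a)$ and $g_\infty^-=k(\cdot,b)$. Put
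$$
\phi^\pm=\frac{1+\gamma g_\nu^\pm}{\|1+\gamma g_\nu^\pm\|_\gamma}.
$$
We construct factorizations with constants that do not depend on the weights or on $\nu\ge\nu_0$.

**Step 1: blocks of small weights.** Write $g^\pm=g_\nu^\pm$. For $\gamma\le\gamma_0$, with $\gamma_0$ small, we have in $\mathcal A$
$$\log\phi^\pm=\gamma\big(g^\pm-\tfrac12\|g^\pm\|_k^2\big)+\mathcal O(\gamma^2).$$
Define $\psi_\gamma=\frac12\log(\phi^+/\phi^-)$ and $q_\gamma=\sqrt{\phi^+\phi^-}$, so that $\phi^\pm=e^{\pm\psi_\gamma}q_\gamma$. Then
$$q_\gamma=1-\tfrac\gamma4\big(\|g^+\|_k^2+\|g^-\|_k^2\big)+\tfrac\gamma2(g^++g^-)+\mathcal O(\gamma^2).$$
The parallelogram identity gives
$$\|q_\gamma\|_\gamma^2=1-\tfrac\gamma4\|g^+-g^-\|_k^2+\mathcal O(\gamma^2).$$
Since $k(\cdot,a)\ne k(\cdot,b)$, we can fix $\gamma_0$ and $\nu_0$ such that
$$e^{-C\gamma}\le\|q_\gamma\|_\gamma\le e^{-c\gamma}. \tag{5}$$

For $t\in\mathbb C$, write $q_\gamma e^{t\psi_\gamma}=e^G$, where $\|G\|_{\mathcal A}\le\varrho:=C\gamma(1+|t|)$. Then $\|e^G-1\|_{\mathcal A}\le\varrho e^\varrho$. Splitting $e^G$ into its constant part and its part in $H(k)$ gives
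$$
\|q_\gamma e^{t\psi_\gamma}\|_\gamma^2\le e^{2\varrho}\big((1+C\varrho)^2+C\varrho^2/\gamma\big)\le e^{C\gamma(1+|t|^2)}. \tag{6}
$$

Now take a block of coordinates whose weights are at most $\gamma_0$ and have a sum in $[1,2]$. Put
$$q_1=\bigotimes_jq_{\gamma_j},\qquad \psi=\sum_j\psi_{\gamma_j}(x_j),\qquad q_2=0,\qquad \omega_i^\pm=1.$$
The two products $\bigotimes_j\phi_j^\pm$ satisfy (F1). By (5), $e^{-C}\le\|q_1\|\le e^{-c}$, which gives (F2) for small $\kappa$. By (6), $\|q_1e^{t\psi}\|\le e^{C(1+|t|^2)}$. For $p\ge1$, Cauchy's estimate on $|t|=\sqrt p$ yields
$$\|q_1\psi^p\|\le p!\,p^{-p/2}e^{C(1+p)}\le\sqrt{p!}\,e^{C(1+p)}.$$
Together with the lower bound on $\|q_1\|$, this is (F3).

**Step 2: a single weight in $[\gamma_0,1]$.** The parameters $\gamma\in[\gamma_0,1]$ and $\nu_0\le\nu\le\infty$ form a compact set. The functions $\phi^\pm\in\mathcal A$ depend continuously on them, and the norms $\|\cdot\|_\gamma$ are uniformly equivalent to that of $\mathcal A$.

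For $\nu=\infty$, the functions $\phi^\pm$ are the normalized kernel sections at $a$ and $b$. They are linearly independent, so $\phi^+(a)>|\phi^-(a)|$. Choose a smooth real function $\beta$ with $\beta(a)=1$ and with support in a small neighbourhood of $a$. After increasing $\nu_0$, there is $c_0>0$ such that, for all parameters,
$$|\phi^+|-|\phi^-|\ge c_0\ \text{ on the support of }\beta,\qquad \langle\phi^+,\beta\rangle_\gamma\ge c_0 .$$
The second inequality follows from the reproducing property at $\nu=\infty$.

Put $q_1=(\phi^+-t\beta+\mathrm i\phi^-)/\sqrt2$. Then
$$
\begin{aligned}
\|q_1\|_\gamma^2&=1-t\langle\phi^+,\beta\rangle_\gamma+\tfrac12t^2\|\beta\|_\gamma^2,\\
|q_1|^2-|\phi^+\phi^-|&=\tfrac12\big(|\phi^+|-|\phi^-|\big)^2-t\beta\phi^++\tfrac12t^2\beta^2 .
\end{aligned}
$$
For a small fixed $t>0$, we therefore have $|q_1|^2\ge|\phi^+\phi^-|$ everywhere, and $\|q_1\|_\gamma\le1-2\epsilon$ for some fixed $\epsilon>0$. Let $q_2$ be the constant $\epsilon$. Then (F2) holds for small $\kappa$.

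Next define
$$
\psi=\frac14\log\frac{(\phi^+)^2+\eta}{(\phi^-)^2+\eta},\qquad h^\pm=e^{\mp\psi}\phi^\pm. \tag{7}
$$
For a small fixed $\eta>0$,
$$
(h^\pm)^2\le\sqrt{\big((\phi^+)^2+\eta\big)\big((\phi^-)^2+\eta\big)}\le|\phi^+\phi^-|+\epsilon^2. \tag{8}
$$
The right side is at most $|q_1|^2+|q_2|^2$. Hence the functions
$$\omega_i^\pm=\frac{h^\pm\,\overline{q_i}}{|q_1|^2+|q_2|^2}$$
satisfy (F1). All these functions are smooth for finite $\nu$.

The functions $\psi$ and $\omega_i^\pm$ range over compact subsets of $\mathcal A$, and the spectrum of each $\omega_i^\pm$ lies in the closed unit disc. Their resolvents are therefore uniformly bounded on the circle of radius $e^\kappa$. Cauchy's formula gives $\|(\omega_i^\pm)^p\|_{\mathcal A}\le C_\kappa e^{\kappa p}$. Since also $\|\psi^p\|_{\mathcal A}\le C^p$, condition (F3) follows.

**Step 3: conclusion.** Fix $\kappa$ small enough for both steps, and then $M$ large enough for both. We may assume that $\Gamma\ge2$, by enlarging $C$.

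Make each coordinate with $\gamma_j>\gamma_0$ a block of its own. Group the others greedily into blocks of total weight in $[1,2]$. The remaining coordinates have total weight less than one. They form $H_0$, and $\phi_0$ is the product of their functions $\phi^+$. The number of blocks satisfies $m\ge(\Gamma-1)/2\ge\Gamma/4$.

Let $x_y$ have all coordinates of block $j$ equal to $a$ if $y_j=1$, and equal to $b$ otherwise. Set its remaining coordinates equal to $a$. As $\nu\to\infty$, each $\Phi_y$ converges to the normalized kernel section at $x_y$. For a large finite $\nu$, Proposition 2 thus applies with
$$\Lambda_0=\prod_j\big(1+\gamma_j\min\{k(a,a),k(b,b)\}\big)^{1/2}.$$
This number is at least one, and it equals $\Lambda$ under (A2). ∎

## Appendix E. Proof of Theorem 3

**Part 1.** In one variable, $g(0)=-g(1)$ gives $g(x)=\frac12\int_0^xg'-\frac12\int_x^1g'$. Taking tensor products proves (3).

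On $n$ points, the functions $\chi_x$ produce at most $(n+1)^d$ sign patterns. Their VC dimension is therefore at most $Cd\log(2d)$. Apply (M) with $W=2^{-d}\mathcal Df(X)$, for which $\mathbb EW^2=\|f\|^2$.

**Part 2.** The kernel sections at $0$ and $1/2$ are $1-2x$ and $1-|1-2x|$. Their absolute values add up to one, so their product is at most $1/4$ in absolute value.

Let $\phi^\pm$ be their normalized Fourier partial sums in the antiperiodic basis. These are smooth unit vectors that converge to the two sections in $H^1$, and hence uniformly. Define $\psi$ and $h^\pm$ by (7). By (8), $|h^\pm|\le3/5$ for a small fixed $\eta$ and all sufficiently long partial sums. Put
$$q_1=\tfrac35e^{\mathrm i\pi x},\qquad \omega_1^\pm=h^\pm/q_1,\qquad q_2=\omega_2^\pm=0 .$$
Then (F1) holds. Since $\|q_1\|=3\pi/10<1$, (F2) holds for small $\kappa$.

The functions $\psi$ and $\omega_1^\pm$ are periodic. They lie in a compact subset of the algebra $H^1$ of the circle, which acts boundedly on the antiperiodic space by multiplication. So (F3) follows as in Step 2 of Appendix D.

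Finally, take $m=d$, $x_y\in\{0,1/2\}^d$ and $\Lambda_0=1$. With sufficiently long partial sums, $\Phi_y(x_y)\ge1-e^{-d}$ for all $y$. Proposition 2 gives the claim. ∎
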